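# One Missing Interaction Makes the Convergence of Exact Natural Gradient Descent Undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic relaxation minimizes the expected value of a function over an exponential family. When the function lies in the span of the sufficient statistics, natural gradient descent follows a Gibbs curve and converges to the global minima. We show that no computable criterion describes what happens once a single statistic is missing. Fix any rational step size, however small, and consider descent with the exact natural gradient, started at the uniform distribution. Let the objective be an Ising spin glass on an arbitrary finite graph, with fields and couplings in $\{0,\pm1\}$, and let the model be a Boltzmann machine that contains every interaction of the objective but one. We prove that it is undecidable whether the expected energy converges to the minimum. This holds even for runs in which the expected energy decreases strictly at every step. Among the runs that do converge, the convergence time has no computable bound in the number of spins, whereas a linear bound holds once the missing interaction is restored.

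**Categories and Subject Descriptors**

G.1.6 [**Mathematics of Computing**]: Optimization; F.1.1 [**Theory of Computation**]: Models of Computation

**General Terms**

Theory, Algorithms

**Keywords**

Stochastic Relaxation, Natural Gradient, Exponential Family, Boltzmann Machine, Undecidability

## 1. INTRODUCTION

Estimation of Distribution Algorithms search for the minima of a function $f$ by moving a probability distribution inside a statistical model. Their theory should explain which models lead to a global minimum of a given function. Malagò, Matteucci and Pistone [10] posed this question for exponential families and proposed to answer it through the landscape of the relaxed function $\mathbb E_\theta[f]$. They identified the natural gradient with the projection of $f$ onto the tangent space and based a descent algorithm on it. They also proved global convergence of the gradient curve when $f$ is in the span of the sufficient statistics [10, Theorem 12].

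**Example (Well-specified model)** Let $f$ be an Ising energy on $N$ spins with fields and couplings in $\{0,\pm1\}$, and suppose that the model contains all its monomials. After $n$ exact steps of size $\gamma$ from the uniform distribution, the density is proportional to $e^{-\gamma nf}$. Distinct energies differ by at least 2, so the non-optimal states have total probability at most $2^Ne^{-2\gamma n}$. The expected energy is within 1 of the minimum after $O(1+N/\gamma)$ steps.

In black-box optimization the model is chosen or learned without knowing $f$, and some interactions will be missed. The convergence theorems for the factorized distribution algorithm [17], and for information-geometric optimization of linear functions on bit strings [12], also use a model adapted to the objective. Without such an assumption, the closest result is due to Mei et al. [11]. They give a necessary and sufficient condition for global convergence of a natural policy gradient method on a finite log-linear model. Their update projects the objective by unweighted least squares, so its direction is constant. The Fisher metric weights the projection by the current distribution, and one would like a similar criterion in that case.

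We prove that there is no computable one. For every fixed rational $\gamma>0$, we turn any program into a spin glass as in the example, together with a Boltzmann machine that lacks exactly one of its couplings. Exact natural gradient descent from the uniform distribution converges to the ground states if and only if the program halts (Theorem 12). In particular, no decidable property of the landscape, such as a condition on the number or type of its stationary points, characterizes success. This difficulty is not inherited from the optimization problem, which can be solved by enumeration.

Several learning dynamics are known to compute. Online gradient descent simulates polynomial-space computations [6]. Replicator dynamics on general matrix games is Turing complete [2], and replicator dynamics can have noncomputable basin probabilities [9]. In those settings the loss changes with time, or the payoffs need not come from a single objective. For potential games, cycles and chaos at large step sizes [13] and doubly exponential convergence times [1] are known. Computing a single natural gradient step can be NP-hard [4]. We are not aware of an earlier undecidability result for natural gradient descent of an expected value over a finite exponential family.

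The proof rests on a feature of the Fisher metric. It rescales each direction by its variance, so a parameter can move at unit speed even when it affects only very improbable events. We hide a whole computation in such events. The construction borrows the stack encoding of Siegelmann and Sontag [14], the uniform bound for weighted projections [3, 15], voltage graphs [8], and the decoration of Ising models [7]. The idea of embedding an arbitrary configuration in a face of a special polytope is familiar from [5].

Section 2 fixes the notation and recalls the facts about least squares that we need. Section 3 builds a finite exponential family that executes a program. Section 4 transfers it to a spin glass and proves the main theorem, and Section 5 discusses its scope. Two auxiliary proofs are in the appendix.

## 2. NATURAL GRADIENT AND LEAST SQUARES

Let $\mathcal X$ be finite and let $V\subset\mathbb R^{\mathcal X}$ be a linear space containing the constants. Its exponential family consists of the densities $p_L\propto e^L$ with $L\in V$. Let $\Pi_L$ be the orthogonal projection onto $V$ for the inner product $\mathbb E_{p_L}[gg']$. *Exact natural gradient descent* from the uniform distribution is

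$$L_0=0,\qquad L_{n+1}=L_n-\gamma\,\Pi_{L_n}f. \tag{1}$$

In natural parameters this reads $\theta_{n+1}=\theta_n-\gamma I(\theta_n)^{-1}\nabla\mathbb E_{\theta_n}[f]$, where $I$ is the Fisher matrix [10, Proposition 11]. It is Algorithm 1 of [10] with exact covariances. We write $\mathbb E_n$ for expectation at step $n$, $\Delta$ for the forward difference, and $\|\cdot\|$ for the maximum norm.

The *Boltzmann machine* of a graph with $N$ vertices is the family on $\{\pm1\}^N$ whose space $V$ is spanned by 1, the spins $s_i$, and the products $s_is_j$ over the edges. A *unit spin glass* is a function $\sum_iJ_is_i+\sum_{i<j}J_{ij}s_is_j$ with all coefficients in $\{0,\pm1\}$.

PROPOSITION 1. *Let $W$ be a rational subspace of $\mathbb R^I$, with $I$ finite. For positive weights $w$, let $\Pi_w$ be the $w$-orthogonal projection onto $W$. For a nonempty proper subset $J\subset I$, let $\Pi_w^J$ be the corresponding projection of $\mathbb R^J$ onto $W|_J$. There is a constant $C$, computable from $W$, such that for all $w$, $r$ and $J$*

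*(i) $\|\Pi_wr\|\le C\|r\|$;*

*(ii) $\|(\Pi_wr)|_J-\Pi_w^J(r|_J)\|\le C\|r\|\,\max_{I\setminus J}w\,/\min_Jw$.*

From now on the rational number $\gamma>0$ is fixed. Set

$$K_n=\tfrac12\log\cosh(2\gamma n),\qquad \kappa_n=K_{n+1}-K_n .$$

By convexity, $0<\kappa_0\le\kappa_n\le\gamma$. These multipliers will arise when large couplings are replaced by unit ones. We first study the following variant of (1).

DEFINITION 2. *Let $c\in V$ and $F:\mathcal X\to\mathbb R$. An $\varepsilon$-run is a sequence $(L_n)_{n\ge n_0}$ in $V$ such that*

$$\|L_{n+1}-L_n+\kappa_nc+\Pi_{L_n}F\|\le\varepsilon e^{-n}.$$

## 3. EXPONENTIAL FAMILIES THAT COMPUTE

### 3.1 Block Families

DEFINITION 3. *A block family has a vector $\theta$ of real variables and finitely many blocks. Block $j$ has rational linear forms $\ell_{j1},\dots,\ell_{jr_j}$ in $\theta$, a rational multilinear polynomial $F_j$ in $r_j$ spins, and an even integer cost $c_j\ge0$. Some nonzero multiple of each variable must occur among the forms. The sample space is the disjoint union of the cubes $\{\pm1\}^{r_j}$, and $V$ consists of the functions*

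$$L(j,s)=v_j+\sum_bs_b\,\ell_{jb}(\theta),\qquad v_j\in\mathbb R .$$

*We set $F(j,s)=F_j(s)$ and $c(j,s)=c_j$.*

The *mass* of block $j$ is $w_j=e^{v_j}\prod_b2\cosh\ell_{jb}$. Given the block, its spins are independent with means $m_{jb}=\tanh\ell_{jb}$.

PROPOSITION 4. *(i) The $\theta$-component of $-\Pi_LF$ is the vector $\eta$ that minimizes*

$$\sum_{j,b}w_j\operatorname{sech}^2(\ell_{jb}(\theta))\,\big(\ell_{jb}(\eta)+\partial_bF_j(m_j)\big)^2. \tag{2}$$

*The conditional mean of $-\Pi_LF$ on block $j$ is $-F_j(m_j)$.*

*(ii) Along an $\varepsilon$-run, up to an error of $\varepsilon e^{-n}$,*

$$\Delta\log w_j=-\kappa_nc_j-F_j(m_j)+\sum_bD(\ell_{jb}), \tag{3}$$

*where $D(\ell)=\Delta\log\cosh\ell-\tanh\ell\cdot\Delta\ell$. Moreover $0\le D(\ell)\le2|\Delta\ell|$ and $D(\ell)\le\frac12(\Delta\ell)^2\max\operatorname{sech}^2$, the maximum being taken between the two consecutive values of $\ell$.*

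PROOF. Expand $F_j$ in products of the centered spins $s_b-m_{jb}$. These products are orthogonal. The constant term is $F_j(m_j)$, the linear coefficients are $\partial_bF_j(m_j)$, and $s_b$ has variance $\operatorname{sech}^2\ell_{jb}$. Elements of $V$ have no terms of higher order, and their block means are free. This gives (i).

By the formula for $w_j$, the increment $\Delta\log w_j$ equals the conditional mean of $\Delta L$ plus $\sum_bD(\ell_{jb})$. This gives (3). The bounds on $D$ follow from $|\tanh|\le1$ and Taylor's formula. □

Each spin thus *requests* the increment $-\partial_bF_j(m_j)$ for its form, with *weight* $w_j\operatorname{sech}^2\ell_{jb}$. We specify a block by writing $F_j$ in symbols $[\ell]$, where **each occurrence denotes a separate spin** with form $\ell$. A term with coefficient zero still contributes its spins, which request no change. In equations of motion, $[\ell]$ is evaluated at $\tanh\ell$.

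### 3.2 The Family Associated with a Program

A *program* is a two-stack machine started with empty stacks. Whether a program halts is undecidable. Let $\operatorname{med}$ denote the median and let $\operatorname{sat}(u)=\operatorname{med}(0,u,1)$. The appendix proves the following version of the simulation in [14], which tolerates errors.

PROPOSITION 5. *From a program one can compute $m$, a vector $\xi^\circ\in\{0,1\}^m$, and rational linear forms $A_1,\dots,A_m$ on $\mathbb R^{1+m}$ with the following property. Let $\varepsilon_0=1/(2000m)$. If*

$$\|\xi^0-\xi^\circ\|\le\varepsilon_0,\qquad |\xi_k^{i+1}-\operatorname{sat}A_k(1,\xi^i)|\le\varepsilon_08^{-i-1}\quad\text{for all }i,k,$$

*then $|\xi^i_m-\mathrm{out}_i|\le\varepsilon_08^{-i}$. Here $\mathrm{out}_i\in\{0,1\}$ is nondecreasing, starts at 0, and reaches 1 if and only if the program halts.*

Our variables are $\tau,\lambda,z,x,y,\phi,o$ and two banks of *registers* $a^\sigma=(a_0^\sigma,\dots,a_m^\sigma)$, with $\sigma=\pm1$. Put $A_0(a)=a_0$ and

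$$Q_k^\sigma=[a_k^{-\sigma}]+[a_k^{-\sigma}-8A_k(a^\sigma)]+[a_k^{-\sigma}-8a_0^\sigma],\qquad \omega=128a_m^+-a_0^+ .$$

The blocks are listed below, with $0\le k\le m$. A block of tier $q$ has cost $qR$.

| Tier | Block | $F_j$ |
|---|---|---|
| 0 | decision | $-\gamma[\mu o]$ |
| 1 | timer | $-h[h\tau]$ |
| 1 | gain | $h(1-[\lambda])(1-[\lambda])$ |
| 1 | oscillator | $h[z]\,([z]+[N_0z])$ |
| 2 | rotor | $\frac h{50}(1-[\lambda])\,[z]\,[x]\,[y]$ |
| 2 | $x$-brake | $h[z]+0\,[\lambda]\,[x]$ |
| 2 | $y$-brake | $-h[z]+0\,[\lambda]\,[y]$ |
| 3 | phase | $-h[h\phi]\,[N_1y]$ |
| 4 | hold$(\sigma,k)$ | $-2\sigma h[N_1y]+0\,[a_k^\sigma]$ |
| 4 | write$(\sigma,k)$ | $-\sigma h[N_1y]+\frac\nu2\big(1+[\nu(2\sigma\phi-\tau)]\big)\,Q_k^\sigma\,Q_k^\sigma$ |
| 5 | readout | $-h[ho]\,([\omega]-0.99)$ |

The two factors $Q_k^\sigma$ use separate spins. We call the two points of the decision block $\mathsf{yes}$, where $F=-\gamma$, and $\mathsf{no}$, where $F=\gamma$.

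Set $h=\min(\gamma,1)/10$ and $S=16000m+1$. The other constants are rational and are chosen in this order:

1. $N_0$, $z^\circ$ and $N_1$, which depend only on $\gamma$;
2. a small $\nu\in(0,h]$;
3. a large even $t_0\ge20S/\nu$;
4. a large even $R$;
5. a large $\mu\ge100\gamma$;
6. a small $\varepsilon>0$.

Then $\|F\|\le\gamma$. Every requirement imposed below is an inequality between quantities that depend only on $\gamma$ or are computable from the program and the earlier choices. The construction is therefore effective for fixed $\gamma$.

The initial vector $\theta^\circ$ has

$$\tau=t_0,\quad z=z^\circ,\quad (x,y)=(0,1),\quad \phi=0,\quad a^+=S\cdot(1,\xi^\circ),\quad a^-=0,\quad o=-3,$$

and a rational $\lambda$ with $3.5ht_0\le e^{2\lambda}\le4.5ht_0$. Let $L^\circ$ have coordinates $\theta^\circ$ and $v_j=-K_2c_j-F_j(0)$.

For the rest of this section, $(L_n)_{n\ge2}$ is an $\varepsilon$-run with $\|L_2-L^\circ\|\le\varepsilon$. We also label step $n$ by the *time* $t=n-2+t_0$. We take $\varepsilon$ so small that the initial error, and the error of the step at time $t$, change each variable, each form and (3) by at most $e^{-t_0}/2$ and $e^{-t}/2$, respectively.

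PROPOSITION 6. *(i) Every block $j$ of tier $q\ge1$ satisfies $|\ell_{jb}|\le Cn$ and $|\log w_j+qRK_n|\le Cn$, with $C$ independent of $R$ and $\mu$.*

*(ii) Let $R$ be large and $1\le q\le4$. The increments of the variables in tiers $1,\dots,q$ differ by at most $e^{-t}$ from the minimizer of (2) restricted to those tiers.*

PROOF. The variable $o$ occurs only in the forms $\mu o$ and $ho$, so it separates from the other variables in (2). Let $w_0$ and $w_5$ be the masses of the decision and readout blocks. Up to the error of the run,

$$\Delta o=\rho\,\frac\gamma\mu+(1-\rho)(\tanh\omega-0.99),\qquad \frac{\rho}{1-\rho}=\frac{\mu^2w_0\operatorname{sech}^2(\mu o)}{h^2w_5\operatorname{sech}^2(ho)} . \tag{4}$$

In particular $-2\le\Delta o\le0.011$. By Proposition 1(i), the other increments are bounded independently of $R$ and $\mu$. Summing them and summing (3) gives (i).

By (i), the ratio of a weight in a tier beyond $q$ to a weight in tiers $1,\dots,q$ is at most $e^{(C'-R\kappa_0)n}$, with $C'$ independent of $R$ and $\mu$. Apply Proposition 1(ii) to the forms not involving $o$. Since $t\le t_0n$, we obtain (ii) for large $R$. □

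### 3.3 The Clock

A computation needs a signal that alternates forever. The oscillator has period two, which is too fast for our purpose. We use it to make the two brakes heavier in turn. This converts the gradient force of the rotor into a slow rotation of $(x,y)$.

PROPOSITION 7. *For suitable $N_0,z^\circ,N_1$ and large $t_0$, we have $|\tau-t|\le1$, and there are times $t_0<t_1<t_2<\cdots$ such that, for every $i\ge0$,*

$$t_{i+1}\ge100t_i,\qquad (-1)^iN_1y_t\ge3\quad\text{for }1.1t_i\le t\le t_{i+1}.$$

PROOF. Implied constants in this proof depend only on $\gamma$. They do not depend on $N_1$ or $t_0$.

*Tier 1.* By Proposition 6, up to errors of $e^{-t}$,

$$\Delta\tau=1,\qquad\Delta\lambda=h(1-\tanh\lambda),\qquad\Delta z=-\Phi(z),$$

where $\Phi$ is the odd function

$$\Phi(z)=h\,\frac{\operatorname{sech}^2(z)\,(2\tanh z+\tanh N_0z)+N_0\operatorname{sech}^2(N_0z)\tanh z}{2\operatorname{sech}^2(z)+N_0^2\operatorname{sech}^2(N_0z)} .$$

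The claim about $\tau$ follows. As long as $3ht\le e^{2\lambda}\le5ht$, we have $\Delta e^{2\lambda}=4h+O(1/t)$, so these bounds persist. Hence $\delta_t=h(1-\tanh\lambda_t)/50$ satisfies

$$\frac1{150t}\le\delta_t\le\frac1{50t},\qquad\Delta\delta_t=O(t^{-2}).$$

As $N_0\to\infty$, $\Phi$ converges to $h(\tanh z+\frac12)$ in $C^1$ on compact subsets of $(0,\infty)$. The map $z\mapsto h(\tanh z+\frac12)-z$ has a positive fixed point with derivative in $(-1,0)$. Fix $N_0$ so large that $z\mapsto\Phi(z)-z$ is a contraction near a positive fixed point $z^*$, and take $z^\circ$ close to $z^*$. The sequence $(-1)^tz_t$ follows this map up to errors of $e^{-t}$. With $\zeta=\tanh z^*>0$, there is thus a constant $\vartheta\in(\frac12,1)$ such that

$$\tanh z_t=(-1)^t\zeta+O(\vartheta^{\,t-t_0}).$$

*Tier 2.* Let $w,w_x,w_y$ be the masses of the rotor and the two brakes. Up to errors of $e^{-t}$,

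$$\Delta x=-\frac{\delta_t\tanh z\tanh y}{1+w_x/w},\qquad\Delta y=-\frac{\delta_t\tanh z\tanh x}{1+w_y/w}. \tag{5}$$

So $|\Delta x|,|\Delta y|\le1/(40t)$. Compare (3) for the $x$-brake and the rotor. The costs cancel, and so do the terms $D(\lambda),D(z),D(x)$. What remains is

$$\Delta\log(w_x/w)=-h\tanh z+\delta_t\tanh z\tanh x\tanh y-D(y)+O(e^{-t}).$$

Here $D(y)=O(t^{-2})$. The factor $\delta_t\tanh x\tanh y$ is $O(1/t)$ and has increments $O(t^{-2})$, so its alternating series has tails $O(1/t)$. The $y$-brake is treated in the same way. With $r_t=\vartheta^{\,t-t_0}+1/t$, there are numbers $b_1,b_2=O(1)$ such that

$$\log\frac{w_x}w=b_1+(-1)^t\frac{h\zeta}2+O(r_t),\qquad\log\frac{w_y}w=b_2-(-1)^t\frac{h\zeta}2+O(r_t).$$

Define

$$\alpha_l=\zeta\left(\frac1{1+e^{b_l-h\zeta/2}}-\frac1{1+e^{b_l+h\zeta/2}}\right),\qquad l=1,2 .$$

These numbers lie between two positive constants. Adding two steps of (5) gives, for even $t$,

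$$x_{t+2}-x_t=\delta_t\big(\alpha_1\tanh y_t+O(r_t)\big),\qquad y_{t+2}-y_t=-\delta_t\big(\alpha_2\tanh x_t+O(r_t)\big). \tag{6}$$

*Rotation.* Consider even times only. By (6), the quantity $\alpha_2\log\cosh x+\alpha_1\log\cosh y$ changes by $O(r_t/t)$ in two steps. It therefore stays within $O(1/t_0)$ of $\alpha_1\log\cosh1$. For large $t_0$, it follows that $x$ is bounded, and that $|x|$ is bounded below by a positive constant whenever $|y|\le0.6$.

Since $|\Delta y|\le1/(40t)$, time must grow by a factor of more than 100 for $y$ to change by $1/4$. In particular $y>0.6$ until time $100t_0$, after which $r_t=O(1/t_0)$. From then on, while $|y|\le0.6$, the sign of $x$ is constant. By (6), $y$ then moves monotonically, by at least a constant times $1/t$ in two steps. So whenever $y$ enters $[-\frac12,\frac12]$, it crosses this interval.

It cannot remain outside the interval forever, since $x$ would then diverge by (6). There are thus infinitely many crossings, in alternating directions. Let $t_i$ be the first even time in the $i$-th crossing at which $|y|\le4/N_1$. For large $N_1$, and then large $t_0$, this smaller interval is left before time $1.05t_i$. Also $N_1|\Delta y|=O(N_1/t_0)$, which covers the odd times and the endpoint $t_{i+1}$. Finally, $y$ changes by more than $1/4$ between $t_i$ and $t_{i+1}$, so $t_{i+1}\ge100t_i$. □

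### 3.4 The Registers

The clock changes the order of the masses in tier 4. Each bank in turn is held fixed while the other is rewritten.

PROPOSITION 8. *Let $\nu$ be small and $t_0$ large. If the program does not halt, then $\omega\le-3$ at all times. If it halts, there is $i\ge1$ such that $\omega\le-3$ for $t\le t_i$ and $\omega\ge3$ for $t\ge20t_i$.*

PROOF. Implied constants may now depend on the program, but not on $\nu$ or $t_0$. Put $g^\sigma=\frac12\big(1+\tanh\nu(2\sigma\phi-\tau)\big)$. Then $g^\sigma=O(e^{-\nu t})$ whenever $\sigma\phi\le t/4$. Tier 3 gives $\Delta\phi=\tanh(N_1y)+O(e^{-t})$, so $|\phi|\le t$.

*Equation of motion.* We claim that

$$\Delta a_k^{-\sigma}=-\nu g^\sigma Q_k^\sigma+O(e^{-\nu t}). \tag{7}$$

In (2) restricted to tiers 1 to 4, the forms involving registers make up a separate problem. Its requests are 0 in the hold blocks, and $-\nu g^\sigma Q_k^\sigma$ for each of the six register spins of write$(\sigma,k)$.

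By Proposition 1(i), the register increments are $O(\nu)$. Hence every form of tier 4 other than $N_1y$ has size $O(\nu t)$ and increments $O(\nu)$. Every block of this tier has exactly one spin $[N_1y]$. By (3), the weights of the register spins in hold$(\sigma,k)$ and write$(\sigma,k)$ are, up to a factor common to the tier,

$$e^{2\sigma h\phi+O(\nu t)}\qquad\text{and}\qquad e^{\sigma h\phi+O(\nu t)} .$$

If $|\phi|\le t/4$, all these spins make requests of size $O(e^{-\nu t})$, and Proposition 1(i) gives (7).

Suppose instead that $\sigma\phi>t/4$. For small $\nu$, the weights in hold$(\sigma,\cdot)$ exceed those in write$(\sigma,\cdot)$ by a factor of at least $e^{\nu t}$. The latter exceed the remaining weights by the same factor. The normal equation for $a_k^\sigma$ gives $\Delta a_k^\sigma=O(e^{-\nu t})$, which is (7) for that bank. In the normal equation for $a_k^{-\sigma}$, the six spins of write$(\sigma,k)$ dominate. They all contain this variable with coefficient 1 and make the same request. This proves (7).

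*Phases.* Let $\sigma=(-1)^i$. Since $\tanh3>0.995$, Proposition 7 gives

$$\sigma\phi_t\ge0.99t-2.3t_i\qquad(1.1t_i\le t\le t_{i+1}).$$

Put $t_0'=t_0$. For $i\ge1$, let $t_i'$ be the first time after $t_i$ at which $\sigma\phi\ge0$, so that $1.1t_i\le t_i'\le3t_i$. Call $[t_i',t_{i+1}')$ *phase $i$*. We have $\sigma\phi\ge-t/4$ throughout this phase, and $g^\sigma\ge\frac12$ on $[10t_i,20t_i]$.

The sum over all times of the errors in (7) is as small as we wish when $t_0$ is large. So during phase $i$ the bank $a^\sigma$ stays as close as we wish to its value $a^{(i)}$ at time $t_i'$. Let

$$\bar a_k=\operatorname{med}\big(0,\,8A_k(a^{(i)}),\,8a_0^{(i)}\big).$$

If $a_k^{-\sigma}\ge\bar a_k+2$, then $Q_k^\sigma\ge2\tanh1-1>\frac12$. If $a_k^{-\sigma}\le\bar a_k-2$, then $Q_k^\sigma<-\frac12$. The main term of (7) has size at most $3\nu\le0.3$. Thus $a_k^{-\sigma}$ stays within 4 of the interval between its old value and $\bar a_k$. If that interval has length at most $\nu t_i$, then $a_k^{-\sigma}$ is within 4 of $\bar a_k$ from time $20t_i$ to time $t'_{i+1}$.

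*Simulation.* Write $S_i=a_0^{(i)}$. By induction on $i$, those intervals have length at most $10\cdot8^i(S+1)\le\nu t_i$, and

$$|S_{i+1}-8S_i|\le4,\qquad|8^{-i}S_i-S|\le1 .$$

The vectors $\xi^i=(a_1^{(i)},\dots,a_m^{(i)})/S_i$ therefore satisfy

$$|\xi_k^{i+1}-\operatorname{sat}A_k(1,\xi^i)|\le8/S_{i+1}\le\varepsilon_08^{-i-1}.$$

Proposition 5 gives $|a_m^{(i)}-S_i\,\mathrm{out}_i|\le9$.

The bank $a^+$ is held in even phases. In an odd phase $i$ it passes from $a^{(i-1)}$ to $a^{(i+1)}$. If both outputs are 0, then $a_m^+\le20$ and $a_0^+\ge S-20$ throughout, so $\omega\le-3$. If both are 1, then $a_m^+\ge S_{i-1}-20$ and $a_0^+\le64S_{i-1}+50$, so $\omega\ge3$. The same conclusions hold in the even phases. The output changes in at most one odd phase $i$, and the change is complete at time $20t_i$. □

### 3.5 The Decision

Let $\pi_n=(1+e^{-2\mu o})^{-1}$ be the conditional probability of $\mathsf{yes}$ given the decision block.

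THEOREM 9. *For large $R$ and $\mu$, and all $n\ge2$:*

*(i) the probability outside the decision block is at most $e^{-4\gamma n}$;*

*(ii) $\pi_n\to1$ if the program halts, and $\pi_n\to0$ otherwise;*

*(iii) $\pi_{n+1}\ge\pi_n-e^{-4\gamma n}$.*

PROOF. Since $D\ge0$, (3) gives $\log w_0\ge-(\gamma+1)n$. Together with Proposition 6(i), this proves (i).

We show by induction that $o\le-n$ as long as $\omega\le-3$ has held at all earlier steps. This is true for $n=2$. If it holds up to step $n$, then each earlier step had $D(\mu o)\le8\mu^2e^{-4\mu}\le1$. Hence $\log w_0\le3\mu+(\gamma+2)n$, and

$$w_0\operatorname{sech}^2(\mu o)\le4w_0e^{2\mu o}\le4e^{(\gamma+2-\mu/2)n}.$$

By Proposition 6(i), $w_5\operatorname{sech}^2(ho)\ge e^{-Cn}$ with $C$ independent of $\mu$. For large $\mu$ we get $\rho\le0.1$ in (4). If also $\omega\le-3$ at step $n$, then $\Delta o\le-1$, which completes the induction.

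If the program does not halt, it follows that $\pi_n\le e^{-2\mu n}$ for all $n$. If it halts, take $i$ from Proposition 8. Then $o\le-0.99t_i$ at time $t_i$. Since $\Delta o\le0.011$, we have $o\le-n/30$, and so $\pi_n\le e^{-4\gamma n}$, up to time $20t_i$. Afterwards both requests in (4) are bounded below by positive constants, and $o$ increases to $+\infty$. This proves (ii) and (iii). □

## 4. STOCHASTIC RELAXATION WITH ONE MISSING INTERACTION

It remains to produce the initial state $L^\circ$, to pass to a Boltzmann machine, and to make all coefficients unit.

PROPOSITION 10. *One can add a block of positive cost, keeping $\|F\|\le\gamma$, and compute $\varepsilon'>0$ with the following property. Every $\varepsilon'$-run of the enlarged family with $L_1=-\kappa_0c$ satisfies Theorem 9, with $2e^{-4\gamma n}$ in (i).*

PROOF. Choose an integer $N_2\ge\gamma^{-1}\sum_k|\theta_k^\circ|$. Add a block with polynomial

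$$-\sum_k(\theta_k^\circ/N_2)\,[\theta_k/N_2],$$

a large even cost $P_0$, and $d$ further spins with form 0. Choose $d$ so that $1.4P_0\kappa_0\le d\log2\le1.6P_0\kappa_0$. These further spins multiply the mass by $2^d$ and contribute no terms to (2).

By Proposition 1(i) and (3), all forms and the logarithms of all old masses are $O(n)$, uniformly in $P_0$. The logarithm of the new mass is $d\log2-P_0K_n+O(n)$.

At step 1 we have $\theta=0$, and this logarithm is at least $0.4P_0\kappa_0-O(1)$. By Proposition 1(ii), the step leads arbitrarily close to $\theta^\circ$ when $P_0$ is large and $\varepsilon'$ is small. All spin means vanish at step 1, so $v_j$ becomes $-K_2c_j-F_j(0)$, up to the error of the run.

For $n\ge2$ the logarithm of the new mass is at most $-0.2P_0\kappa_0n+O(n)$. By Propositions 1(ii) and 4(i), the restriction to the old blocks is then an $\varepsilon$-run starting within $\varepsilon$ of $L^\circ$. The new block has probability at most $e^{-4\gamma n}$. □

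Next we realize a block family as the symmetric part of a face of a Boltzmann machine.

PROPOSITION 11. *From a block family with $\|F\|\le\gamma$ one can compute:*

- *a Boltzmann machine, with space $V'$ and two nonadjacent spins $s_1,s_2$;*
- *nonnegative functions $H,\tilde c\in V'$ with integer coefficients, $H$ not identically zero;*
- *a finite group $\Gamma$ acting on the cube and preserving $V'$, $H$, $\tilde c$ and $s_1s_2$;*
- *a map $\psi$ from $Z=\{H=0\}$ onto $\mathcal X$, with fibers of equal size.*

*They have the following properties:*

*(i) the $\Gamma$-invariant elements of $V'|_Z$ are exactly the functions $L\circ\psi$ with $L\in V$;*

*(ii) $\tilde c=c\circ\psi$ on $Z$;*

*(iii) the average of $\gamma s_1s_2$ over each fiber of $\psi$ is the corresponding value of $F$.*

PROOF. Replace every point of $\mathcal X$ by the same number of copies, obtaining a set $\mathcal Y$. Since $F/\gamma$ is rational and lies in $[-1,1]$, we can choose this number and a function $\beta:\mathcal Y\to\{\pm1\}$ whose average over the copies of each point is $F/\gamma$.

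Choose nonnegative integer-valued functions $T_1,\dots,T_k$ that span $V$. We require that $T_1=T_2=1$, that the block indicators are among them, and that their sum is a constant $r$. Form the bipartite multigraph with $T_i(y)$ edges between $y\in\mathcal Y$ and the index $i$.

*A cover without short cycles.* Free groups are residually finite. Hence there is a finite group $\Gamma_0$ with elements $g_e$, one for each edge $e$, such that no nonempty reduced word of length at most 6 in them is the identity. Such a group can be found by search. Let $\Gamma=\Gamma_0\times\{\pm1\}$. Label $e$ by $\hat g_e=(g_e,\beta(y))$ if it joins $y$ to the index 2, and by $\hat g_e=(g_e,1)$ otherwise.

For each edge $e$ between $y$ and $i$, and each $g\in\Gamma$, join the *point* $(y,g)$ to the *node* $(i,g\hat g_e)$. A cycle in this graph gives a reduced word equal to the identity, so there are no cycles of length 2, 4 or 6. Every point has $r$ distinct neighbors. A node $u=(i,g)$ has *type* $i$, and $\operatorname{sgn}u$ is the second coordinate of $g$.

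Call two nodes *compatible* if they have a common neighbor. A nonempty set of pairwise compatible nodes lies in the neighborhood of one point. Indeed, if a third node were not adjacent to the common neighbor of the first two, there would be a cycle of length 4 or 6.

*The machine.* Take a spin $s_u$ for each node, and two more spins $s_1,s_2$. Join the incompatible pairs of nodes. For $i=1,2$, join $s_i$ to every node of type $i$. With $\chi_u=(1+s_u)/2$ and $U$ the number of nodes, define

$$\frac H4=r-\sum_u\chi_u+(U+1)\sum_{\{u,u'\}\text{ incompatible}}\chi_u\chi_{u'}+\sum_{i=1}^2\ \sum_{u\text{ of type }i}\chi_u\,\frac{1-s_i\operatorname{sgn}u}2 .$$

This is a nonnegative integer. It vanishes exactly when $\{u:\chi_u=1\}$ is the neighborhood of a point $(y,g)$, and each $s_i$ is the sign of that point's unique neighbor of type $i$. So $Z$ is identified with $\mathcal Y\times\Gamma$, and we let $\psi$ be the natural map to $\mathcal X$. On $Z$,

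$$s_1s_2=\beta(y),\qquad\sum_{u\text{ of type }i}\chi_u=T_i(y).$$

The first identity gives (iii). For (ii), let $\tilde c$ be the sum over the blocks $j$ of $c_j\sum_u\chi_u$, where $u$ ranges over the type of the indicator of block $j$. Its coefficients are integers because the costs are even.

The group $\Gamma$ acts on the nodes by left multiplication, and it multiplies both $s_1$ and $s_2$ by its sign coordinate. This action preserves $V'$, $H$, $\tilde c$ and $s_1s_2$.

On $Z$ we have $\chi_u\chi_{u'}=0$ for incompatible nodes, and $\chi_us_i=\chi_u\operatorname{sgn}u$ for $u$ of type $i\le2$. Summing the last identity over the type expresses $s_i$ in terms of the $\chi_u$. Hence the $\chi_u$ span $V'|_Z$. The $\Gamma$-average of $\chi_u$ is $T_i/|\Gamma|$, where $i$ is the type of $u$. This proves (i). □

THEOREM 12. *Fix a rational $\gamma>0$. From any program one can compute a unit spin glass $f$ and a Boltzmann machine that contains every monomial of $f$ except one coupling, such that the descent (1) has the following properties.*

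*(i) If the program halts, then $\mathbb E_n[f]\to\min f$.*

*(ii) If it does not halt, then $\mathbb E_n[f]\to\min f+2$, and the probability of the ground states tends to 0.*

*(iii) In both cases $\mathbb E_{n+1}[f]<\mathbb E_n[f]$ for every $n\ge0$.*

*Convergence of (1) to the global minimum is therefore undecidable for such pairs.*

PROOF. Apply Proposition 11 to the family of Proposition 10, and call the resulting spins the *core*. For a large integer $P$, write

$$G=PH+\tilde c=G_0+\sum_uJ_us_u+\sum_{\{u,v\}}J_{uv}s_us_v,$$

where $u$ and $v$ now range over all core spins. The coefficients are integers. Put $B=G_0+\sum|J_u|+\sum|J_{uv}|$, so that $B\ge\max G\ge P$.

*The spin glass.* For each $J_{uv}$, add $|J_{uv}|$ new spins $s$, each with energy $s\,(s_u-\operatorname{sgn}(J_{uv})s_v)$. For each $J_u$, do the same with $s_v$ replaced by 1. Let $f_0$ be the sum of these energies, and let

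$$f=f_0+s_1s_2 .$$

This is a unit spin glass. The graph of the model consists of the core edges and the edges from the new spins to their neighbors. It contains every monomial of $f$ except $s_1s_2$.

The minimum of $f$ over the new spins is $G-B+s_1s_2$. The function $G$ is nonnegative and vanishes exactly over the decision block. By Proposition 11(iii), $s_1s_2=-1$ on all of $\psi^{-1}(\mathsf{yes})$, and $s_1s_2=1$ on all of $\psi^{-1}(\mathsf{no})$. So $\min f=-B-1$, and every ground state has its core in $\psi^{-1}(\mathsf{yes})$.

*Reduction to the core.* We claim that $L_n=-\gamma nf_0+M_n$ with $M_n\in V'$, where

$$M_0=0,\qquad M_{n+1}=M_n-\gamma\,\Pi_n'(s_1s_2), \tag{8}$$

and $\Pi_n'$ projects onto $V'$ under the marginal distribution of the core.

Assume that $L_n$ has this form. Given the core, the law of a new spin depends only on its neighbors. Every function of these neighbors is in $V'$. So the conditional expectation of every statistic of the model, given the core, lies in $V'$. The residual $s_1s_2-\Pi_n'(s_1s_2)$ is therefore orthogonal to all statistics of the model. Since $f_0$ is its own projection, the claim follows by induction.

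Summing out one new spin contributes the factor

$$2\cosh\big(\gamma n(s_u-\operatorname{sgn}(J_{uv})s_v)\big)=2\exp\big(K_n(1-\operatorname{sgn}(J_{uv})s_us_v)\big).$$

The core marginal is thus proportional to $e^{L_n'}$, with $L_n'=-K_nG+M_n$.

*Reduction to the face.* From here on, constants $C$ do not depend on $P$. By (8), every $M_n$ is $\Gamma$-invariant. Also $M_1=0$, because $s_1s_2$ is orthogonal to $V'$ under the uniform distribution. By Proposition 11, $L_n'|_Z=\bar L_n\circ\psi$ for some $\bar L_n$ in the space of the block family, and $\bar L_1=-\kappa_0c$.

Proposition 1(i) gives $\|M_n\|\le Cn$. For $n\ge1$, the weights $e^{L_n'}$ are therefore at least $e^{-Cn}$ on $Z$ and at most $e^{(C-P\kappa_0)n}$ off $Z$. By Proposition 1(ii), the restriction of $\gamma\Pi_n'(s_1s_2)$ to $Z$ is within $Ce^{(C-P\kappa_0)n}$ of the projection of $\gamma s_1s_2$ onto $V'|_Z$.

That projection is $\Gamma$-invariant. By Proposition 11(i) and (iii), it equals $(\Pi_{\bar L_n}F)\circ\psi$. So for large $P$ the sequence $(\bar L_n)$ is an $\varepsilon'$-run, and Proposition 10 applies. Off $Z$ we have $G\le CP$, and this factor is absorbed by the bound on the weights. We obtain

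$$0\le\mathbb E_n[G]\le Ce^{-4\gamma n}\quad(n\ge1),\qquad\big|\mathbb E_n[s_1s_2]-(1-2\pi_n)\big|\le Ce^{-4\gamma n}\quad(n\ge2).$$

*Conclusion.* Averaging over the new spins gives

$$\mathbb E_n[f]=\tanh(2\gamma n)\,\big(\mathbb E_n[G]-B\big)+\mathbb E_n[s_1s_2].$$

For $n\ge2$ the ground states have probability at most $\pi_n$. Theorem 9(ii) now gives (i) and (ii). By Theorem 9(iii), for every $n\ge0$,

$$\mathbb E_n[f]-\mathbb E_{n+1}[f]\ge B\big(\tanh(2\gamma(n+1))-\tanh(2\gamma n)\big)-Ce^{-4\gamma n}.$$

The difference of the hyperbolic tangents is at least $2\gamma e^{-4\gamma(n+1)}$. Since $B\ge P$, a large $P$ gives (iii). □

COROLLARY 13. *Fix a rational $\gamma>0$. Consider the descent (1) for unit spin glasses on $N$ spins and Boltzmann machines that lack one of their couplings.*

*(i) Among the runs with $\mathbb E_n[f]\to\min f$, the first $n$ with $\mathbb E_n[f]\le\min f+1$ is not bounded by any computable function of $N$.*

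*(ii) No algorithm associates with each such pair a first-order sentence over the ordered field of real numbers that is true exactly when $\mathbb E_n[f]\to\min f$.*

PROOF. (i) Each $\mathbb E_n[f]$ can be computed to any accuracy, and $\min f$ can be found by enumeration. Suppose a computable bound exists, and evaluate an instance of Theorem 12 at that step. By monotonicity, $\mathbb E_n[f]-\min f$ is at most 1 if the program halts, and at least 2 otherwise. This would decide halting.

(ii) Such sentences are decidable [16]. □

**Remark** The relaxed function is a rational function of the exponentials of the natural parameters, and the closure of the model is semialgebraic. Statements about the existence, the number or the index of stationary points, or about local minima on the boundary, are therefore covered by (ii).

## 5. DISCUSSION AND OPEN DIRECTIONS

For a model that contains the objective, natural gradient descent is solved by the Gibbs curve. Theorem 12 shows that, at any fixed rational step size, the omission of one unit coupling already allows arbitrary computation. Sufficient conditions for convergence remain possible. However, every decidable sufficient condition must miss some successful runs, even in this class.

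The theorem has definite limits. It concerns exact covariances: the computation takes place on events of exponentially small probability, which a population of fixed size would soon stop sampling. The instances are very large, they depend on $\gamma$, and their graphs are not lattices. The model also contains statistics whose coefficient in $f$ is zero. Finally, the passage to a Boltzmann machine uses the symmetry of the uniform initial distribution, although the block family of Section 3 tolerates small perturbations of its initial state.

Two questions are left open by the method. The first is whether convergence is decidable for the continuous gradient flow, where our oscillator is not available. The second is whether it is decidable for decomposable models, or for graphs of bounded degree such as the square lattice studied in [10].

## APPENDIX

## A. PROOFS

**Proof of Proposition 1**

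(i) This bound is classical [3, 15]. Let the columns of $A$ be a rational basis of $W$. By Cramer's rule and the Cauchy–Binet formula, the weighted least squares solution is a convex combination of the vectors $A_B^{-1}r_B$. Here $B$ ranges over the sets of rows for which $A_B$ is square and nonsingular, and the coefficients are proportional to $\det(A_B)^2\prod_{i\in B}w_i$. So the largest operator norm of the matrices $AA_B^{-1}$ is a valid constant.

(ii) Let $u=\Pi_wr$ and $d=u|_J-\Pi_w^J(r|_J)$. A fixed linear right inverse of the restriction map extends $d$ to some $\tilde d\in W$ with $\|\tilde d\|\le C\|d\|$. The orthogonality relations of the two projections give

$$\sum_{i\in J}w_id_i^2=\sum_{i\in J}w_id_i(u_i-r_i)=-\sum_{i\notin J}w_i\tilde d_i(u_i-r_i).$$

By (i), it follows that $\|d\|^2\min_Jw\le C'\|d\|\,\|r\|\max_{I\setminus J}w$. There are only finitely many sets $J$. □

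**Proof of Proposition 5**

Use the stack symbols 1 and 3. Encode the word $d_1d_2\cdots d_p$, with its top first, by $X=\sum_id_i4^{-i}$. The empty stack has code 0. A stack with top 1 has its code in $[\frac14,\frac12)$, and a stack with top 3 has its code in $[\frac34,1)$. Pushing $d$ is the map $X\mapsto(X+d)/4$, and popping $d$ is $X\mapsto4X-d$.

We may assume that each state does one of four things: it pushes, it pops a symbol known to be on top, it does nothing, or it tests whether a code exceeds a threshold $\vartheta\in\{\frac18,\frac58\}$. A test has two outgoing transitions, and every other state has one. The halting state does nothing and loops. A formal transition $r_0$ enters the initial state.

The vector $\xi$ has a coordinate $Y_r$ for each transition $r$, and a coordinate $X_{ql}$ for each state $q$ and stack $l$. In an exact configuration, $Y_r=1$ for the last transition taken, and the $X_{ql}$ hold the current codes for the last state $q$ executed. All other coordinates are 0. In $\xi^\circ$ only $Y_{r_0}$ is nonzero. Coordinate $m$ belongs to the halting loop, and $\mathrm{out}_i$ is its exact value after $i$ steps.

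Put $Z_q=\sum_{r\text{ into }q}Y_r$ and $X_l=\sum_qX_{ql}$. Let $\varphi_{ql}$ be the affine map that state $q$ applies to stack $l$. The functions $A_k(1,\cdot)$ are:

- $-1$ for $Y_{r_0}$;
- $3Z_q-1$ for the transition out of a state $q$ that is not a test;
- $\pm16(X_l-\vartheta)-32(1-Z_q)$ for the two transitions out of a test $q$ on stack $l$;
- $\varphi_{ql}(X_l)-8(1-Z_q)$ for $X_{ql}$.

After saturation they map each exact configuration to the next. At an exact configuration, each of them is at most $-1$ or at least 2, except those for the two stack coordinates of the current state.

Put $\varepsilon_i=\varepsilon_08^{-i}$. We prove two statements by induction on $i$. First, all coordinates of $\xi^i$, other than the two that hold the codes, are within $\varepsilon_i$ of their exact values. Second, the error $e_i$ in each $X_l$ is at most $73m\varepsilon_0$.

Under these hypotheses each $A_k$ is perturbed by at most $(16\cdot73+32)m\varepsilon_0<1$. Saturation removes this perturbation, except in the two stack coordinates of the current state. This proves the first statement at step $i+1$.

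Let $p_i\le i$ be the height of stack $l$ after $i$ steps. The slope of $\varphi_{ql}$ is $4^{p_i-p_{i+1}}$, so

$$e_{i+1}\le4^{p_i-p_{i+1}}e_i+9m\varepsilon_i,\qquad\text{and hence}\qquad4^{p_{i+1}}e_{i+1}\le4^{p_i}e_i+36m\varepsilon_02^{-i}.$$

Since $p_0=0$ and $e_0\le m\varepsilon_0$, summation gives $e_{i+1}\le73m\varepsilon_0$. The first statement, applied to coordinate $m$, is the claim. □
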